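# The uniform central limit theorem for martingale difference arrays under iterated logarithmic entropy conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bae, Jun and Levental stated a uniform CLT for martingale difference arrays under a bracketing entropy integral, a Lindeberg condition, and a domination condition on conditional variances. We show that the statement is false and find the threshold at which it becomes true. Under the last two conditions, bracketing numbers $O(\epsilon^{-2}(\log^*(1/\epsilon))^{-\gamma})$ guarantee eventual uniform equicontinuity in probability if and only if $\gamma>1$. The positive half follows from a general theorem for arrays with asymptotically negligible summands, in which brackets are replaced by observed oscillations with their largest terms deleted. This theorem contains Nishiyama's bracketing criterion for such arrays. When the conditional variances are dominated by a pseudometric with polynomial covering numbers, it replaces $\log N$ in the Jain–Marcus condition by $\log\log N$. When these covering numbers are $O(\epsilon^{-2})$, it replaces $\log N$ by $\log^*N$.

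*2020 Mathematics Subject Classification.* Primary 60F17; Secondary 60F05, 60G42.

*Key words and phrases.* Central limit theorem, martingale difference array, bracketing entropy, chaining, eventual uniform equicontinuity.

## 1. Introduction and the main results

Bae, Jun and Levental [3] studied the uniform CLT for martingale difference arrays under bracketing, after earlier work on uniform entropy [2] and on stationary sequences [4]. For independent variables the bracketing CLT is due to Ossiander [13]. Andersen, Giné, Ossiander and Zinn [1] extended it to majorizing measures and weak $L_2$ brackets. For martingales, the strongest bracketing criterion known to us is that of Nishiyama [10, 11], which controls the conditional second moments of whole brackets. In [3], conditional control is required only for pairs of indices.

This paper determines what pairwise control can achieve. It does not give the theorem stated in [3]. In finite-dimensional problems, however, it permits an exponentially larger entropy in conditions on the observed increments.

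Let $\mathcal F$ be a set. For each $n$ and $f\in\mathcal F$, let $V_n(f)=(V_{nj}(f))_{1\le j\le j(n)}$ be a finite sequence of martingale differences for a filtration $(\mathcal E_{nj})_{0\le j\le j(n)}$. Put $S_{n,l}(f)=\sum_{j\le l}V_{nj}(f)$, $S_n=S_{n,j(n)}$, and
$$\sigma_n^2(f,g)=\sum_jE_{n,j-1}\big(V_{nj}(f)-V_{nj}(g)\big)^2,\qquad \rho_n^2(f,g)=E\sigma_n^2(f,g).$$
These quantities may be infinite. We write $B(\mathcal F)$ for the bounded functions on $\mathcal F$ with the supremum norm $\|\cdot\|_{\mathcal F}$. The number of closed $\epsilon$-balls needed to cover $(\mathcal F,d)$ is $N(\epsilon,\mathcal F,d)$. Partitions are always nonrandom.

**Definition 1.** For $A\subset\mathcal F$, let $\Delta_{nj}(A)$ be a measurable cover of $\sup_{f,g\in A}|V_{nj}(f)-V_{nj}(g)|$. For $p\ge2$, let $N_{[\,],p}(\epsilon,n)$ be the least size of a partition of $\mathcal F$ all of whose cells satisfy
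$$\Big\|\Big(\sum_j\Delta_{nj}(A)^2\Big)^{1/2}\Big\|_{L_p}\le\epsilon .$$

For $p=2$ this is the bracketing number of [3]. Theorem 1 of that paper asserts that $S_n$ is eventually uniformly $\rho_n$-equicontinuous, even in outer mean, for square integrable arrays satisfying
$$P^*\Big(\sup_{f,g}\frac{\sigma_n^2(f,g)}{\rho_n^2(f,g)}\ge L\Big)\to0\quad\text{for some constant }L,\tag{1}$$
$$\sum_jE^*\|V_{nj}\|_{\mathcal F}^2\,1\{\|V_{nj}\|_{\mathcal F}>\eta\}\to0\quad\text{for every }\eta>0,\tag{2}$$
$$\int_0^{\delta_n}\sqrt{\log N_{[\,],2}(\epsilon,n)}\,d\epsilon\to0\quad\text{for every }\delta_n\downarrow0.\tag{3}$$
The proof of formula (10) in [3] bounds the conditional second moment of a supremum by those of individual pairs. Theorem 3 below shows that this step cannot be repaired.

**Definition 2.** Let $\Psi_1(m)=2^m$ and $\Psi_2(m)=2^{2^m}$. Let $\Psi_3(1)=2$ and $\Psi_3(m+1)=2^{\Psi_3(m)}$. Put
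$$\Lambda_i(x)=\min\{m\ge1:x\le\Psi_i(m)\}.$$
Thus $\Lambda_1,\Lambda_2,\Lambda_3$ are integer versions of $\log$, $\log\log$ and $\log^*$.

**Definition 3.** For a vector $x$, let $x^{[m]}$ be the $m$-th largest of the numbers $|x_j|$, with $x^{[m]}=0$ if there are fewer than $m$ of them. For $A\subset\mathcal F$ put
$$\omega_n(A,m)=\sup_{f,g\in A}\big(V_n(f)-V_n(g)\big)^{[m]},\qquad \sigma_n(A)=\operatorname*{ess\,sup}_{f,g\in A}\sigma_n(f,g).$$
A random series $\sum_r a_{nr}(f)$ with nonnegative terms has *small tails* if, for every $\eta>0$,
$$\lim_{s\to\infty}\limsup_{n\to\infty}P^*\Big(\sup_f\sum_{r\ge s}a_{nr}(f)>\eta\Big)=0.$$

We use three alternative conditions on the conditional variances. The letter $K$ denotes a positive integer independent of $n$ and $r$. The cell of a partition $\mathcal A_{nr}$ that contains $f$ is $A_{nr}(f)$.

- **(V1)** There are partitions $\mathcal A_{nr}$, $r\ge1$, with $\Lambda_1(|\mathcal A_{nr}|)\le K2^r$, such that $\sum_r2^{r/2}\sigma_n(A_{nr}(f))$ has small tails.
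- **(V2)** There are a constant $D$ and nonrandom pseudometrics $d_n$ with $N(\epsilon,\mathcal F,d_n)\le K\epsilon^{-D}$ for $0<\epsilon\le1$. There are also random variables $L_n\in[0,\infty]$ with $L_n=O_P(1)$ such that, for each pair $f,g$, we have $\sigma_n(f,g)\le L_nd_n(f,g)$ almost surely on $\{L_n<\infty\}$.
- **(V3)** Condition (V2) holds with $D=2$.

Our main result is the following.

**Theorem 1.** *Let $i\in\{1,2,3\}$. Suppose that* (V$i$) *holds and that*
$$\max_j\|V_{nj}\|_{\mathcal F}\to0\quad\text{in outer probability}.\tag{4}$$
*Suppose that there are partitions $\mathcal B_{nr}$, $r\ge1$, such that*
$$\Lambda_i(|\mathcal B_{nr}|)\le K2^r\quad\text{and}\quad\sum_r2^r\omega_n(B_{nr}(f),K2^r)\ \text{has small tails}.\tag{5}$$
*Then there are nonrandom maps $\tau_{ns}:\mathcal F\to\mathcal F$, with $\sup_n|\tau_{ns}(\mathcal F)|<\infty$ for each $s$, such that for every $\eta>0$*
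$$\lim_{s\to\infty}\limsup_{n\to\infty}P^*\Big(\sup_f\max_l|S_{n,l}(f)-S_{n,l}(\tau_{ns}f)|>\eta\Big)=0.\tag{6}$$
*Moreover, for every $\eta>0$,*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P^*\Big(\sup_{\rho_n(f,g)\le\delta}\max_l|S_{n,l}(f)-S_{n,l}(g)|>\eta\Big)=0.\tag{7}$$
*If the partitions, and the $d_n$ when $i>1$, do not depend on $n$, then neither do the maps.*

The conclusions are in probability, which is what weak convergence requires. We make no claim about convergence in mean.

**Theorem 2.** *Suppose that the hypotheses of Theorem 1 hold, that each $V_{nj}$ has bounded paths, and that the finite-dimensional distributions of $S_n$ converge to those of a process $Z$. Suppose also that one of the following holds:*

*(i) the partitions, and the $d_n$ when $i>1$, do not depend on $n$;*

*(ii) $\lim_{\delta\downarrow0}\limsup_n\sup_{\rho(f,g)\le\delta}\rho_n(f,g)=0$ for some totally bounded pseudometric $\rho$.*

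*Then $S_n$ converges weakly in $B(\mathcal F)$ to a tight version of $Z$.*

*Proof.* In case (i), by (6), the oscillation of $S_n$ on the cells of a fixed finite partition is eventually small. In case (ii), by (7), $S_n$ is eventually uniformly $\rho$-equicontinuous. Either property, together with convergence of the marginals, gives weak convergence to a tight limit [17, Theorems 1.5.4, 1.5.6 and 1.5.7]. $\square$

The first corollary concerns conditional brackets. In it, and in Remark 1, the cover $\Delta_{nj}(A)$ is taken with respect to $\mathcal E_{nj}$. Put
$$q_n(A,m)=\inf\Big\{t\in\mathbb Q_+:\sum_jP_{n,j-1}(\Delta_{nj}(A)>t)\le m\Big\}.$$

**Corollary 1.** *Suppose that* (V1) *and* (4) *hold, and that $\sum_r2^rq_n(A_{nr}(f),2^r)$ has small tails. Then* (5) *holds with $i=1$, and hence so do* (6) *and* (7).

*Remark* 1. Let $w_n(A)^2=\sum_jE_{n,j-1}\Delta_{nj}(A)^2$. Then $\sigma_n(A)\le w_n(A)$ and $q_n(A,m)\le w_n(A)/\sqrt m$. So, given (4), it suffices that $\sum_r2^{r/2}w_n(A_{nr}(f))$ have small tails for partitions of the size allowed in (V1).

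Nishiyama [10] assumes a Lindeberg condition, which implies (4). He also assumes a decreasing series of partitions $\Pi(\epsilon)$ with $\int_0\sqrt{\log|\Pi(\epsilon)|}\,d\epsilon<\infty$ and
$$\sup_\epsilon\max_{A\in\Pi(\epsilon)}w_n(A)/\epsilon=O_P(1).$$
By Lemma 1 below, his criterion for arrays is a special case of Corollary 1. The corollary allows the size of a cell to depend on its position and on the sample, and it needs only one conditional quantile of each bracket. In particular it covers conditional versions of the weak $L_2$ brackets of [1].

**Corollary 2.** *Suppose that* (V$i$) *and* (4) *hold. Suppose that, for a nonrandom pseudometric $d'$ and random variables $L_n'=O_P(1)$,*
$$\sum_j\big(V_{nj}(f)-V_{nj}(g)\big)^2\le L_n'^2\,d'(f,g)^2\ \text{ for all }f,g,\qquad\int_0^1\Lambda_i\big(N(\epsilon,\mathcal F,d')\big)^{1/2}d\epsilon<\infty.\tag{8}$$
*Then* (5), (6) *and* (7) *hold. For $i=2,3$, the exponent $1/2$ in* (8) *cannot be replaced by any smaller number.*

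*Remark* 2. The theorem of Jain and Marcus [9] and its martingale version in [10] require $\int_0\sqrt{\log N(\epsilon,\mathcal F,d')}\,d\epsilon<\infty$. Under the additional condition (V2), Corollary 2 admits $\log N(\epsilon,\mathcal F,d')=\exp(\epsilon^{-a})$ in place of $\epsilon^{-a}$, for $a<2$. We have not found this result in the literature even for i.i.d. summands.

Next we identify the entropy condition that goes with (1) and (2).

**Theorem 3.** *Let $2\le p<\infty$. Put $\Lambda=\Lambda_3$ if $p=2$ and $\Lambda=\Lambda_2$ if $p>2$. Let $h$ be a nonincreasing sequence with $h(m)\ge1/m$. Consider square integrable arrays that satisfy* (1), (2) *and, for some constant $K$,*
$$N_{[\,],p}(\epsilon,n)\le K\epsilon^{-p}\,h\big(\Lambda(1/\epsilon)\big)^p,\qquad0<\epsilon\le1,\ n\ge1.\tag{9}$$

*(a) If $\sum_mh(m)/\sqrt m<\infty$, every such array satisfies the hypotheses of Theorem 1, and hence* (7).

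*(b) If $\sum_mh(m)/\sqrt m=\infty$, there is such an array, with $\mathcal F$ countable and $|V_{nj}(f)|\le n^{-1/2}$, for which*
$$P\Big(\sup_{\rho_n(f,g)\le\delta}|S_n(f)-S_n(g)|>\tfrac12\Big)\to1\quad\text{for every }\delta>0.$$
*Its finite-dimensional distributions have Gaussian limits, but $S_n$ has no tight weak limit in $B(\mathcal F)$.*

*Remark* 3. Taking $p=2$ and $h\equiv1$ in (b) disproves Theorems 1 and 2 of [3]. More precisely, under (1) and (2):

- for $p=2$, the bound $O(\epsilon^{-2}(\log^*(1/\epsilon))^{-\gamma})$ is sufficient exactly when $\gamma>1$;
- for $p>2$, the bound $O(\epsilon^{-p}(\log\log(1/\epsilon))^{-\gamma})$ is sufficient exactly when $\gamma>p/2$.

For comparison, Burkholder's inequality and Pisier's entropy bound [14] apply to separable processes without (1). They require integrability of $N_{[\,],p}^{1/p}$, which for the bound $\epsilon^{-p}(\log(1/\epsilon))^{-\gamma}$ means $\gamma>p$. The preprint [12] announces uniform limit theorems under the sole entropy condition $\epsilon^2\log N(\epsilon)\to0$. That condition does not ensure that the Gaussian limit is bounded, and we have not treated those statements as established.

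Theorem 1 rests on the decomposition below. The idea of splitting a process into a part controlled by Gaussian chaining and a part controlled by absolute values is due to Giné and Zinn [7] and Talagrand (see [16]). The form of (V1) comes from Talagrand's generic chaining. The new step is a count of the times at which any one chain can make a large jump.

**Proposition 1.** *Suppose that* (V$i$) *holds and that $\Lambda_i(|\mathcal B_{nr}|)\le K2^r$. There are an integer $C$ and maps $\tau_{ns}$ as described in Theorem 1 with the following property. For every $\eta>0$ and all large $s$, there are events $\Omega_{ns}$ with $\limsup_nP(\Omega_{ns}^c)\le\eta$ on which, for every $f$,*
$$V_n(f)-V_n(\tau_{ns}f)=y+z,$$
*where, for some numbers $u_r\ge0$,*
$$\max_l\Big|\sum_{j\le l}y_j\Big|\le\eta,\qquad\max_j|y_j|\le u_s,\qquad\sum_{r\ge s}2^ru_r\le\eta,\tag{10}$$
$$z^{[C2^r]}\le\omega_n(B_{nr}(f),K2^r)+u_r\qquad(r\ge s).\tag{11}$$

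## 2. Proof of Theorem 1

Work on $\Omega_{ns}$. Grouping the ordered coordinates of $z$ into dyadic blocks gives
$$\sum_j|z_j|=\sum_mz^{[m]}\le C2^sz^{[1]}+C\sum_{r\ge s}2^rz^{[C2^r]}.$$
Also $z^{[1]}\le2\max_j\|V_{nj}\|_{\mathcal F}+u_s$. By (10) and (11), the supremum in (6) is therefore at most
$$(1+2C)\eta+C2^{s+1}\max_j\|V_{nj}\|_{\mathcal F}+C\sup_f\sum_{r\ge s}2^r\omega_n(B_{nr}(f),K2^r).$$
Let $n\to\infty$ and use (4). Then let $s\to\infty$ and use (5). Since $\eta$ is arbitrary, (6) follows.

Now fix $s$ and $\delta$. For each value taken by $(\tau_{ns}f,\tau_{ns}g)$ on $\{\rho_n(f,g)\le\delta\}$, select one pair $(f,g)$ in this set that gives the value. The supremum in (7) is at most four times the supremum in (6), plus the maximum of $\max_l|S_{n,l}(f)-S_{n,l}(g)|$ over the selected pairs. By Doob's inequality, this maximum exceeds $\eta$ with probability at most $|\tau_{ns}(\mathcal F)|^2\delta^2/\eta^2$. Letting $n\to\infty$, $\delta\downarrow0$ and $s\to\infty$, in this order, proves (7). $\square$

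For the corollaries we need two standard facts. The second is a form of Freedman's exponential argument [6].

**Lemma 1.** *Let $H:(0,1]\to[1,\infty)$ be nonincreasing with $\int_0^1\sqrt H<\infty$. There are an integer $K$ and numbers $\epsilon_r\in(0,1]$ such that $H(\epsilon_r)\le K2^r$ and $\sum_r2^{r/2}\epsilon_r<\infty$.*

*Proof.* Take $K\ge H(1)$. Let $\epsilon_r$ be the smallest of $1,2^{-1},\dots,2^{-r}$ at which $H\le K2^r$. Either $\epsilon_r=2^{-r}$, or $H>2^r$ on $(0,\epsilon_r/2]$. Hence $\sum_r2^{r/2}\epsilon_r\le\sum_r2^{-r/2}+8\int_0^1\sqrt H$. $\square$

**Lemma 2.** *Let $\theta,\lambda>0$, and fix a finite filtration.*

*(a) If $(\xi_j)$ are martingale differences and $v=\sum_jE_{j-1}\xi_j^2$, then with probability at least $1-2e^{-\lambda}$,*
$$\max_l\Big|\sum_{j\le l}\xi_j1\{|\xi_j|\le\theta\}\Big|\le\theta\lambda+v/\theta.$$

*(b) If $(F_j)$ are adapted events, then with probability at least $1-e^{-\lambda}$,*
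$$\sum_j1_{F_j}\le\lambda+2\sum_jP_{j-1}(F_j).$$

*Proof.* Put $g_j=\theta^{-1}\xi_j1\{|\xi_j|\le\theta\}$. Since $E_{j-1}\xi_j=0$, we have $|E_{j-1}g_j|\le\theta^{-2}E_{j-1}\xi_j^21\{|\xi_j|>\theta\}$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ then gives
$$E_{j-1}e^{\pm g_j}\le\exp(\theta^{-2}E_{j-1}\xi_j^2).$$
Similarly, $E_{j-1}\exp(1_{F_j})\le\exp(2P_{j-1}(F_j))$. Apply the maximal inequality to the three resulting nonnegative supermartingales. $\square$

Below, $\Theta_r=\{2^{-q}:q=0,1,\dots,2r\}$.

*Proof of Corollary 1.* Apply Lemma 2(b), with $\lambda=K2^r$, to the events $\{\Delta_{nj}(A)>\theta\}$ for all $r\ge s$, $A\in\mathcal A_{nr}$ and $\theta\in\Theta_r$. The total exceptional probability is at most $\sum_{r\ge s}(2r+1)(2/e)^{K2^r}$, which tends to zero as $s\to\infty$.

Off the exceptional event, suppose that $q_n(A,2^r)<1$, and take the least $\theta\in\Theta_r$ exceeding $q_n(A,2^r)$. At most $(K+2)2^r$ of the $\Delta_{nj}(A)$ exceed $\theta$. Therefore
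$$\omega_n(A,(K+3)2^r)\le\theta\le2q_n(A,2^r)+4^{-r}.$$
This gives (5) with $\mathcal B_{nr}=\mathcal A_{nr}$ and $K+3$ in place of $K$. Enlarging $K$ only weakens the other hypotheses. $\square$

*Proof of Corollary 2.* Apply Lemma 1 to $H(\epsilon)=\Lambda_i(N(\epsilon,\mathcal F,d'))$. Let $\mathcal B_r$ be a partition obtained from a minimal cover by $\epsilon_r$-balls. Since
$$x^{[m]}\le m^{-1/2}\Big(\sum_jx_j^2\Big)^{1/2},\tag{12}$$
every cell satisfies $2^r\omega_n(B,K2^r)\le2L_n'2^{r/2}\epsilon_r$. This gives (5). Optimality of the exponent is proved at the end of Section 4. $\square$

## 3. Proof of Proposition 1

We suppress $n$ where possible. The following lemma counts rare events.

**Lemma 3.** *Let $(F_j)$ and $(F_j')$ be adapted events, let $a,a'>0$, and let $M\ge1$ be an integer. Consider the event that $\sum_jP_{j-1}(F_j)\le a$, that $\sum_jP_{j-1}(F_j')\le a'$, and that $F'_{j_0},F_{j_1},\dots,F_{j_M}$ all occur for some distinct $j_0,\dots,j_M$. Its probability is at most $(M+1)a'a^M$.*

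*Proof.* Intersect $F_j$ with the predictable event $\{\sum_{l\le j}P_{l-1}(F_l)\le a\}$, and treat $F_j'$ likewise. Nothing changes on the event in question, and the two sums are now bounded by $a$ and $a'$ almost surely. Hence $E_l\sum_{j>l}1_{F_j}\le a$ for every $l$, and similarly for $F_j'$.

Fix the position of $j_0$ among the $M+1$ ordered times. Summing over the times from the last to the first, and conditioning at each step, shows that the expected number of such tuples is at most $a'a^M$. There are $M+1$ positions. $\square$

All three cases use the same decomposition. Given points $t_k\in\mathcal F$, $k\ge k_0$, and summable thresholds $\theta_k$, put
$$\xi^k=V(t_{k+1})-V(t_k),\qquad y_j=\sum_{k\ge k_0}\xi_j^k1\{|\xi^k_j|\le\theta_k\},\qquad z=V(f)-V(t_{k_0})-y.$$
Call the time $j$ *exceptional* for the link $(t_k,t_{k+1})$ if $|\xi_j^k|>\theta_k$. If $j$ is exceptional for none of the links with $k_0\le k<k'$, telescoping gives
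$$|z_j|\le|V_j(f)-V_j(t_{k'})|+\sum_{k\ge k'}\theta_k.\tag{13}$$
We do not need $V(t_k)$ to converge to $V(f)$. Each link is truncated separately, so no stratification is used.

**Proof under (V1).** Let $\mathcal C_r$ be the common refinement of the $\mathcal A_q$ and $\mathcal B_q$ for $q\le r$. Then $|\mathcal C_r|\le2^{4K2^r}$. Choose a point in each cell, let $\pi_rf$ be the point chosen in the cell of $f$, and put $\tau_s=\pi_s$. There are at most $2^{8K2^r}$ links $(\pi_rf,\pi_{r+1}f)$, and both ends of such a link lie in $A_r(f)$.

For each $r\ge s$, apply Lemma 2 to each of these links and each $\theta\in\Theta_r$, with $\lambda=8K2^r$ and $F_j=\{|\xi_j|>\theta\}$. The total exceptional probability is at most
$$\sum_{r\ge s}3(2r+1)(2/e)^{8K2^r}.$$
Fix $\eta'\in(0,1]$. Let $\Omega_{ns}$ be a measurable event on which all these inequalities hold, the countably many links satisfy $\sigma_n(\pi_rf,\pi_{r+1}f)\le\sigma_n(A_r(f))$, and
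$$\sup_f\sum_{r\ge s}2^{r/2}\sigma_n(A_r(f))\le\eta'.$$
By (V1), we can arrange that $\limsup_nP(\Omega_{ns}^c)\to0$ as $s\to\infty$.

Fix a sample point in $\Omega_{ns}$ and an index $f$. Take $t_r=\pi_rf$ for $r\ge s$, and let $\theta_r$ be the least element of $\Theta_r$ with $\theta_r\ge2^{-r/2}\sigma_n(A_r(f))$. This random choice is allowed because the inequalities hold for every element of $\Theta_r$. We have
$$\sum_{r\ge s}2^r\theta_r\le2\eta'+2^{1-s}.$$
The $r$-th link has $v\le2^r\theta_r^2$. Its truncated partial sums are therefore bounded by $(8K+1)2^r\theta_r$. By Chebyshev's inequality and Lemma 2(b), it has at most $(8K+2)2^r$ exceptional times.

Put $u_r=\sum_{q\ge r}\theta_q$, so that $\sum_{r\ge s}2^ru_r\le2\sum_{r\ge s}2^r\theta_r$. Then (10) holds when $\eta'$ is small and $s$ is large.

The links of index less than $r$ have at most $(8K+2)2^r$ exceptional times altogether. Since $\pi_rf\in B_r(f)$, fewer than $K2^r$ coordinates of $V(f)-V(\pi_rf)$ exceed $\omega_n(B_r(f),K2^r)$ in absolute value. Thus (13) gives (11) with $C=9K+2$.

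**Proof under (V2) or (V3).** We may take $D\ge2$ to be an integer. For $k\ge0$, choose a $2^{-k}$-net $T_k$ for $d_n$ with $|T_k|\le K2^{Dk}$, and regard the nets as disjoint sets. Give each $t\in T_{k+1}$ a parent $t^-\in T_k$ with $d_n(t,t^-)\le2^{-k}$. We call $(t^-,t)$ a link of level $k$.

For each $f$, the sets $\{t\in T_k:d_n(f,t)\le2^{1-k}\}$ are finite and nonempty, and the parent map sends each of them into the preceding one. By König's lemma, we can fix a branch $(t_k(f))_{k\ge0}$ with
$$t_{k+1}(f)^-=t_k(f),\qquad d_n(f,t_k(f))\le2^{1-k}.$$

Put $k_1=256$. Let $k_{m+1}=2k_m$ under (V2), and $k_{m+1}=2^{k_m/16}$ under (V3). In both cases
$$2k_m\le k_{m+1}\le2^{k_m/16},\qquad\Psi_i(m)\le2^{k_m},\qquad\sum_{k<k_{m+1}}|T_{k+1}|4^{-k}\le4K2^{(2D+1)k_m}.\tag{14}$$
Under (V3), the middle inequality follows from $k_m\ge16\Psi_3(m)+96$, which holds by induction. The last sum has at most $2^{k_m}$ terms. Each term is at most $K2^{2Dk_m}$ under (V2) and at most $4K$ under (V3).

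The levels $k_m\le k<k_{m+1}$ form *block* $m$. All links in this block receive the threshold $\vartheta_m=2^{-k_m/4}$. Put
$$\kappa_r=k_{K2^r},\qquad\tau_sf=t_{\kappa_s}(f),\qquad M=2D+3.$$
Choose $L$ with $\limsup_nP(L_n>L)\le\eta/2$, and let $s$ be so large that $4L^2\le2^{\kappa_s/2}$. We work on $\{L_n\le L\}$, where almost surely every link of level $k$ has $v\le L^24^{-k}$. Each of the next three claims holds off a subset of this event whose probability tends to zero as $s\to\infty$, uniformly in $n$.

**Claim 1.** *For every branch, the vector $y$ formed from the levels $k\ge\kappa_s$ satisfies*
$$\max_l\Big|\sum_{j\le l}y_j\Big|\le2(D+2L^2)2^{-\kappa_s/8}.$$

*Proof.* Apply Lemma 2(a) with $\lambda=D(k+1)$ to every link of level $k\ge\kappa_s$. The exceptional probability is at most $2K\sum_{k\ge\kappa_s}(2/e)^{D(k+1)}$. By (14), block $m$ contributes at most
$$Dk_{m+1}^2\vartheta_m+2L^24^{-k_m}/\vartheta_m\le(D+2L^2)2^{-k_m/8}.$$
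Sum over $m\ge K2^s$. $\square$

**Claim 2.** *For every branch and every $m\ge K2^s$, at most $M$ times are exceptional for some link of that branch in block $m$.*

*Proof.* Fix a link of level $k$ in block $m$. Let $F_j'$ be the event that $j$ is exceptional for this link. Let $F_j$ be the event that $j$ is exceptional for it or for one of its ancestors in block $m$. By Chebyshev's inequality,
$$\sum_jP_{j-1}(F_j')\le L^24^{-k}2^{k_m/2},\qquad\sum_jP_{j-1}(F_j)\le2L^24^{-k_m}2^{k_m/2}\le2^{-k_m}.$$
Suppose that a branch has more than $M$ exceptional times in the block. Then the event of Lemma 3 occurs for its deepest link in the block that has an exceptional time. Summing over all links in the block and using (14), we bound the probability of this by
$$(M+1)2^{-Mk_m}L^22^{k_m/2}\sum_{k<k_{m+1}}|T_{k+1}|4^{-k}\le4K(M+1)L^22^{-k_m}.$$
These bounds are summable in $m$. $\square$

Split the cells of $\mathcal B_r$ according to the value of $t_{\kappa_r}(f)$. By (14), $|\mathcal B_r|\le\Psi_i(K2^r)\le2^{\kappa_r}$, so at most $K2^{(D+1)\kappa_r}$ cells result. Choose a point in each of them, and let $\pi_rf$ be the point chosen in the cell of $f$.

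**Claim 3.** *For all $f$ and all $r\ge s$, at most $M$ coordinates of $V(\pi_rf)-V(t_{\kappa_r}(f))$ exceed $2^{-\kappa_r/4}$ in absolute value.*

*Proof.* The pair $(\pi_rf,t_{\kappa_r}(f))$ is determined by the cell. Its distance is at most $2^{1-\kappa_r}$, because $t_{\kappa_r}(\pi_rf)=t_{\kappa_r}(f)$. The conditional probabilities of an exceedance therefore sum to at most $4L^22^{-3\kappa_r/2}\le2^{-\kappa_r}$. By Lemma 3 with $F_j'=F_j$, the probability of failure for a given $r$ is at most
$$K2^{(D+1)\kappa_r}(M+1)2^{-(M+1)\kappa_r}\le K(M+1)2^{-\kappa_r}.$$
Sum over $r\ge s$. $\square$

Let $\Omega_{ns}$ be the part of $\{L_n\le L\}$ on which the three claims hold, and put $u_r=3\cdot2^{-\kappa_r/8}$. The thresholds of the levels $k\ge\kappa_r$ sum to at most
$$\sum_{m\ge K2^r}k_{m+1}\vartheta_m\le2\cdot2^{-\kappa_r/8}.$$
Since $\kappa_r\ge2^{2^r}$, this bound and Claim 1 give (10) for large $s$.

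Fix $f$ and $r\ge s$. Delete the exceptional times of the branch of $f$ in the blocks $K2^s\le m<K2^r$. By Claim 2 there are at most $MK2^r$ of them. Delete also the at most $M$ times in Claim 3. At every remaining time, (13) gives
$$|z_j|\le|V_j(f)-V_j(\pi_rf)|+u_r.$$
Since $\pi_rf\in B_r(f)$, (11) follows with $C=MK+M+K$.

In all three cases the maps $\tau_{ns}$ were built from the partitions or the pseudometrics alone, and the sizes of their ranges are bounded independently of $n$. This proves Proposition 1. $\square$

## 4. Proof of Theorem 3

Let $\Psi$ be the function corresponding to $\Lambda$. We use the inequalities $\Psi(m+1)\ge\Psi(m)^2$ and $\Psi(m)\ge2^m$. By condensation, $\sum_mh(m)/\sqrt m$ and $\sum_r2^{r/2}h(2^r)$ converge or diverge together.

*Proof of (a).* Condition (2) implies (4). A cell as in Definition 1 has $\rho_n$-diameter at most $\epsilon$. Hence (1) and (9) give (V2) with $d_n=\rho_n$ and $D=p$. For $p=2$ this is (V3).

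Let $\mathcal B_{nr}$ be a minimal bracketing partition at scale $\epsilon_r=1/\Psi(2^r)$. Then
$$|\mathcal B_{nr}|\le K\Psi(2^r)^ph(2^r)^p,$$
so $\Lambda(|\mathcal B_{nr}|)\le K'2^r$ for some integer $K'$. Put $R_{nr}=\max_{B\in\mathcal B_{nr}}(\sum_j\Delta_{nj}(B)^2)^{1/2}$. We have
$$ER_{nr}\le|\mathcal B_{nr}|^{1/p}\epsilon_r\le K^{1/p}h(2^r).$$
By (12), $2^r\omega_n(B,K'2^r)\le2^{r/2}R_{nr}$ for every cell $B$. Markov's inequality now gives (5). $\square$

*Proof of (b).* The array reveals a random branch of a tree one step at a time. Each fixed index is unlikely to follow this branch, but some index always does. Related devices are the moving spikes in counterexamples such as Hahn's [8] and the trees of sequential complexity [15]. Here the branching numbers must be chosen to respect (1) and (9) simultaneously.

**The tree.** A node $v$ has depth $|v|$ and $\nu(v)$ children. The root is $o$.

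- If $p=2$, number the nodes breadth first, starting from $1$, and give the $k$-th node $4^k$ children.
- If $p>2$, take an integer $R\ge2$ with $R/(R-1)\le p/2$, and put $\nu(v)=4^{R^{|v|}}$.

In both cases $\nu\ge4$, and $\nu(v')\ge4\nu(v)$ whenever $|v'|>|v|$. Moreover, for every $v$,
$$\sum_{u:\,\nu(u)\le\nu(v)}\nu(u)\le2\nu(v)^{p/2}.\tag{15}$$
For $p=2$ this is a geometric sum. For $p>2$ the left side equals $\sum_{m\le|v|}4^{1+R+\dots+R^m}$, which is at most $2\nu(v)^{R/(R-1)}$.

There is also an integer $c_0\ge1$ such that $\nu(v)\le\Psi(c_0(|v|+1))$. This is immediate for $p>2$. For $p=2$, (15) shows that the largest branching numbers $\nu_m$ at depth $m$ satisfy $\nu_{m+1}\le4^{1+2\nu_m}$, so $c_0=3$ suffices.

Put
$$c=2c_0+2,\qquad\beta_m=\min\{h(cm),m^{-1/2}\},\qquad\alpha(v)=\beta_{|v|+1}\nu(v)^{-1/2}.$$
The sequence $\beta_m$ is nonincreasing, tends to zero, and is at least $1/(cm)$. It follows that $\alpha(o)\le1/2$ and
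$$\alpha(v')\le\tfrac12\alpha(v)\ \text{ if }|v'|>|v|,\qquad\alpha(v)\ge1/\Psi(cm)\ \text{ if }|v|=m\ge1.\tag{16}$$
For the second inequality, note that $1/\alpha(v)\le c(m+1)\Psi(c_0(m+1))\le\Psi(cm-1)^2$.

**The jump sizes.** Put $b_1=0$. For $r\ge1$ and $2^{r-1}<m\le2^r$, define $b_m\ge0$ by
$$b_m^2=2^{-r}\big(\beta_{2^r}^2-\beta_{2^{r+1}}^2\big).$$
Then
$$\sum_{j\ge m}b_j^2\le\beta_m^2,\qquad\sum_jb_j=\infty.\tag{17}$$
The first assertion follows by telescoping. For the second, $\beta_{2^r}^2=\sum_{q\ge r}2^qb_{2^q}^2$, so $\beta_{2^r}\le\sum_{q\ge r}2^{q/2}b_{2^q}$. Hence
$$8\sum_jb_j=4\sum_{q\ge1}2^qb_{2^q}\ge\sum_{r\ge1}2^{r/2}\beta_{2^r}=\sum_{r\ge1}\min\{2^{r/2}h(c2^r),1\}=\infty.$$

**The array.** Let $\mathcal F$ be the countable set of infinite branches $f=(f_0,f_1,\dots)$ that eventually always move to the first child. Let $Y=(Y_0,Y_1,\dots)$ be a random branch that chooses each successive child uniformly. Let $(\zeta_v)$ be independent symmetric signs. Define
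$$W(f)=\sum_{m\ge1}\alpha(f_{m-1})\zeta_{f_m},\qquad U_j(f)=b_j\Big(1\{Y_j=f_j\}-\frac{1\{Y_{j-1}=f_{j-1}\}}{\nu(f_{j-1})}\Big).$$
Let $W_1,W_2,\dots$ be independent copies of $W$, independent of $Y$. By (17), we can choose $j(n)$ with $\sum_{n<j\le j(n)}b_j\ge1$. Set
$$V_{nj}=n^{-1/2}W_j\quad(j\le n),\qquad V_{nj}=U_j\quad(n<j\le j(n)).$$
These are martingale differences for $\mathcal E_{nj}=\sigma(W_1,\dots,W_{j\wedge n},Y_0,\dots,Y_j)$. Since $|W|\le1$ and $|U_j|\le b_j\le j^{-1/2}$, we have $|V_{nj}|\le n^{-1/2}$. Thus (2) holds.

Say that $f\ne g$ *split at* $v$ if $v$ is their last common node. In that case (16) gives
$$|W(f)-W(g)|\le4\alpha(v),\qquad2\alpha(v)^2\le E(W(f)-W(g))^2\le\tfrac83\alpha(v)^2.$$
Also $U_j(f)=U_j(g)$ for $j\le|v|$, and $E_{n,j-1}U_j(f)^2\le\alpha(f_{j-1})^2$. So the $U_j$ contribute at most $\frac{16}3\alpha(v)^2$ to $\sigma_n^2(f,g)$. Consequently
$$2\alpha(v)^2\le\sigma_n^2(f,g)\le8\alpha(v)^2,\qquad2\alpha(v)^2\le\rho_n^2(f,g)\le8\alpha(v)^2.\tag{18}$$
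This proves (1) with $L=5$.

**The brackets.** Let $0<\epsilon<\alpha(o)$. Call $v$ *open* if $\alpha(v)>\epsilon$, and let $m-1$ be the largest depth of an open node. By (16), every node of depth less than $m-1$ is open. No node of depth $m$ is open, so $\epsilon\ge1/\Psi(cm)$. Therefore
$$\beta_m\le h(cm)\le h(\Lambda(1/\epsilon)).\tag{19}$$

Put $\mu=(\epsilon/\beta_m)^p$. The open node with the most children has depth $m-1$ and fewer than $(\beta_m/\epsilon)^2$ children. By (15), the open nodes have at most $2/\mu$ children in all.

The *mass* of $v$ is $P(Y_{|v|}=v)$. Call a node *terminal* if it is the first node on its branch that is not open and has mass at most $\mu$. Every branch meets exactly one terminal node. We arrange the terminal nodes in groups as follows.

- A terminal node with an open parent forms a group by itself. There are at most $2/\mu$ such groups.
- If a terminal node has a parent that is not open, then the parent has mass greater than $\mu$ and all its children are terminal. Divide these children into groups of total mass between $\mu$ and $3\mu$. There are at most $1/\mu$ such groups altogether.

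The branches through a group form a cell $A$. We obtain at most $3/\mu$ cells.

Two branches in $A$ split at a node that is not open, and hence has depth at least $m-1$. Thus $W$ oscillates by at most $4\epsilon$ on $A$, and $U_j$ is constant on $A$ for $j<m$. The nodes of a group are siblings, so every $U_j$ is constant on $A$ unless $Y$ passes through the group. By (17),
$$\Big(\sum_j\Delta_{nj}(A)^2\Big)^{1/2}\le4\epsilon+2\beta_m1\{Y\text{ passes through the group}\}.$$
The $L_p$ norm of the right side is at most $4\epsilon+2\beta_m(3\mu)^{1/p}\le8\epsilon$. Together with (19), this gives
$$N_{[\,],p}(8\epsilon,n)\le3\epsilon^{-p}h(\Lambda(1/\epsilon))^p.$$
For $0<\epsilon'\le1$, take $\epsilon=\epsilon'\alpha(o)/8$. Monotonicity then yields (9).

**Failure of equicontinuity.** As functions of $Y$, choose $f\in\mathcal F$ that agrees with $Y$ up to depth $j(n)$, and $g\in\mathcal F$ that leaves $Y$ immediately after depth $n$. They split at $Y_n$, so $\rho_n(f,g)\le3\cdot2^{-n}$ by (16) and (18). Also
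$$\sum_{n<j\le j(n)}U_j(f)\ge\tfrac34,\qquad\sum_{n<j\le j(n)}U_j(g)\le0.$$
Given $Y$, the variable $n^{-1/2}\sum_{j\le n}(W_j(f)-W_j(g))$ is centered and has variance at most $4^{-n}$. Hence $P(S_n(f)-S_n(g)>1/2)\to1$.

For each fixed index, the sum of the conditional variances of the $U_j$, $j>n$, tends to zero uniformly. So the finite-dimensional distributions of $S_n$ converge to those of the centered Gaussian process with the covariance of $W$, and $\sum_jE_{n,j-1}V_{nj}(f)^2\to EW(f)^2>0$ for each $f$. Convergence to a tight Gaussian limit would imply eventual uniform equicontinuity for its standard deviation pseudometric [17, Example 1.5.10]. By (18), that pseudometric is equivalent to $\rho_n$, uniformly in $n$. This contradicts what we have just proved. $\square$

*Optimality in Corollary 2.* Take $h(m)=m^{-1/2}$ above, so that $\beta_m=(cm)^{-1/2}$. The array satisfies (V2) with $D=p$, and (V3) if $p=2$. Define an ultrametric by $d'(f,g)=\beta_{|v|+1}$ when $f$ and $g$ split at $v$. Then
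$$\sum_j(V_{nj}(f)-V_{nj}(g))^2\le16\alpha(v)^2+4\beta_{|v|+1}^2\le8d'(f,g)^2.$$
The number $N(\beta_m,\mathcal F,d')$ is at most the number of nodes of depth $m-1$. By (15), this is at most $2\Psi(c_0m)^{p/2}$. Hence $\Lambda(N(\epsilon,\mathcal F,d'))=O(\epsilon^{-2})$. The integral in (8) is finite for every exponent smaller than $1/2$, yet (7) fails. $\square$

## 5. Applications to stationary martingale differences

Let $T$ be an invertible ergodic measure preserving transformation, and let $\mathcal M_j=T^{-j}\mathcal M_0$ be an increasing filtration. Let $\mathcal F$ be a class of $\mathcal M_0$-measurable functions with $E_{-1}f=0$ and with a finite envelope $F\in L_2$. Put
$$\rho(f,g)=\|f-g\|_{L_2},\qquad Z_n(f)=n^{-1/2}\sum_{j=1}^nf\circ T^j.$$
We write $N_{[\,]}(\epsilon,\mathcal F,L_p)$ for the usual bracketing number.

**Theorem 4.** *Let $d$ be a pseudometric on $\mathcal F$, and let $G\in L_2$. Suppose that, for each pair $f,g$,*
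$$E_{-1}(f-g)^2\le G^2d(f,g)^2\quad\text{almost surely}.$$
*Suppose also that one of the following holds.*

*(a) $N(\epsilon,\mathcal F,d)=O(\epsilon^{-D})$, and $|f-g|\le G'd'(f,g)$ for all $f,g$, where $G'\in L_2$ and $d'$ is a pseudometric with*
$$\int_0^1\Lambda_i(N(\epsilon,\mathcal F,d'))^{1/2}d\epsilon<\infty.$$
*Here $i=2$ in general, and $i=3$ is allowed when $D=2$.*

*(b) $d=\rho$, and $N_{[\,]}(\epsilon,\mathcal F,L_p)$ satisfies the bound in* (9)*, with $p$, $\Lambda$ and $h$ as in Theorem 3(a).*

*Then $Z_n$ converges weakly in $B(\mathcal F)$ to a tight centered Gaussian process with covariance $Efg$.*

*Proof.* Take $V_{nj}(f)=n^{-1/2}f\circ T^j$. The envelope gives (2), and hence (4). The CLT for stationary ergodic square integrable martingale differences [5], applied to linear combinations, gives finite-dimensional convergence. We have $\sigma_n\le L_nd$, where
$$L_n^2=n^{-1}\sum_{j\le n}G^2\circ T^j\to EG^2\quad\text{almost surely}.$$

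In case (a), condition (8) holds with $L_n'^2=n^{-1}\sum_{j\le n}G'^2\circ T^j$. Apply Corollary 2 and Theorem 2(i).

In case (b), condition (1) holds for any constant greater than $EG^2$. Minkowski's inequality in $L_{p/2}$ gives $N_{[\,],p}(\epsilon,n)\le N_{[\,]}(\epsilon,\mathcal F,L_p)$. Since $\rho_n=\rho$ is totally bounded, Theorem 3(a) and Theorem 2(ii) apply. $\square$

*Remark* 4. Let $(X(t))_{t\in[0,1]^k}$ be a family of $\mathcal M_0$-measurable square integrable functions with $E_{-1}X(t)=0$. Suppose that, for some $0<a\le2$, some $\gamma>1/2$, and positive $G,G'\in L_2$,
$$E_{-1}(X(s)-X(t))^2\le G^2|s-t|^a,\qquad|X(s)-X(t)|\le G'\Lambda_2(1/|s-t|)^{-\gamma}.$$
Then the uniform CLT holds. Indeed, take $d(s,t)=|s-t|^{a/2}$, and let $d'(s,t)$ be the supremum of $|X(s)-X(t)|/G'$ over the sample space. A Euclidean net of mesh $1/\Psi_2(m)$ is an $m^{-\gamma}$-net for $d'$. So $\Lambda_2(N(\epsilon,[0,1]^k,d'))=O(\epsilon^{-1/\gamma})$, and Theorem 4(a) applies.

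Thus a modulus of continuity $(\log\log(1/|s-t|))^{-\gamma}$ suffices, where the Jain–Marcus condition requires $(\log(1/|s-t|))^{-\gamma}$. For $a=k=1$, the same argument allows $(\log^*(1/|s-t|))^{-\gamma}$. In this last case the variance bound alone is insufficient, even for i.i.d. summands [8].

*Remark* 5. Theorem 3 of [3], the stationary version of their result, also fails as stated. Let $(Y_j)$ be the stationary process that is constant between the epochs of an aperiodic renewal process and receives an independent uniform value in $[0,1]$ at each epoch. Let the interarrival times have tails of order $t^{-3/2}$. Let $(\zeta_j)$ be independent symmetric signs, independent of $(Y_j)$, and put
$$f_y=y\zeta_0+1\{Y_0=y\},\qquad y\in[0,1].$$
Each $f_y$ equals $y\zeta_0$ almost surely. It is therefore a martingale difference, and $E_{-1}(f_y-f_{y'})^2=\rho(f_y,f_{y'})^2$. Dividing $[0,1]$ into intervals of length $\epsilon^2$ shows that the $L_2$ bracketing numbers are $O(\epsilon^{-2})$. However, the longest constant run of $Y_1,\dots,Y_n$ has order $n^{2/3}$, so $\sup_yZ_n(f_y)\to\infty$ in probability. This example uses an uncountable family of null sets, whereas the array in Theorem 3(b) has a countable index set.
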